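# When Conversations Help: Minimax Regret of Conversational Contextual Bandits with Adaptive Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational recommender can ask a user about *key terms* as well as observe the rewards of its recommendations. It has been unclear whether one such question per round can improve the polynomial order of the regret. We settle this for $K$ arms per round in $\mathbb R^d$, generated by the standard adaptive adversary. This adversary knows the user and sees all past recommendations and rewards, but it does not see the answers to the questions. With $B$ conversations about well-spread key terms and a horizon $T\ge d^2$, the minimax regret is

$$
\widetilde\Theta\Big(\min\Big\{\min\{K,d\}^{1/4}\sqrt{dT},\ \ T\sqrt{d/B}\Big\}\Big).
$$

For $K=d$, one conversation per round therefore lowers the optimal regret from $d^{3/4}\sqrt T$ to $\sqrt{dT}$, up to logarithms. The gain disappears if the adversary can read the answers.

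The improved rate is attained by ChainUCB, a polynomial-time optimistic algorithm. It links logarithmically many ridge estimators so that each corrects its predecessor, and its confidence radius is polylogarithmic rather than of order $\sqrt d$. Without any conversations, it attains $\widetilde O(\sqrt{dT})$ regret against every adversary that sees the recommendations but not the rewards. The classical guarantees at this rate require oblivious arm sets.

## 1 Introduction

Recommender systems learn a user's preferences while serving that user. Linear contextual bandits model this task: each item is an arm with a feature vector, and its expected reward is linear in an unknown preference vector. Conversational contextual bandits [19] also let the agent ask about key terms, such as genres or cuisines.

Questions take the user's time, so one would like to know what they buy. Liu, Li, Dai and Lui [13] single out the improvement of regret through conversation as an open problem of the area. Two obstacles remain after their work.

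- **Known improvements use a great deal of extra information.** With at most one unit-length question per round, the guarantees of ConUCB [19] and ConLinUCB [17] are no better than the $\widetilde O(d\sqrt T)$ of LinUCB [1]; see [13, Section 4.4]. CLiSK and CLiME [13] have $\widetilde O(\sqrt{dT})$ bounds, obtained by making the smallest eigenvalue of the design matrix of order $t$. By taking traces, this needs order $dt$ unit-length observations. Accordingly, the analysis of CLiME allows order $d$ questions per round, and CLiSK asks about perturbed vectors of length about $\sqrt d$.
- **Arm sets react to the agent.** Candidates usually come from a retrieval stage that is updated from interaction logs. The $\widetilde O(\sqrt{dT})$ bounds for finitely many arms [3, 5, 12] assume that the arm sets are fixed in advance. For adaptive arm sets, Jin [9] showed that the optimal regret without conversations is $\widetilde\Theta(\min\{K,d\}^{1/4}\sqrt{dT})$.

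We show that conversations remove this price of adaptivity. An answer is valuable because the generator of the arm sets has not seen its noise. Using it is delicate, since every recommendation based on the answers reveals something about that noise. Our main technical result is an estimator that stays accurate despite these disclosures.

Our contributions are as follows.

- We give confidence intervals with a polylogarithmic radius that hold for every presented arm, even when the arms and the design depend on all earlier decisions (Theorem 1).
- We deduce that ChainUCB has regret $\widetilde O(T\sqrt{d/B})$ under the standard adaptive adversary. If the rewards are also hidden, its regret is $\widetilde O(T\sqrt{d/(T+B)})$ (Theorem 2).
- We prove a lower bound for every key term set and every rule for timing conversations (Theorem 3). Together with the upper bounds, it shows that one hidden observation is worth about $\sqrt{\min\{K,d\}}$ visible ones (Corollary 1).

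## 2 Problem Formulation

The user has an unknown preference vector $\theta^*\in\mathbb R^d$. The agent knows a finite set $\mathcal K\subset\mathbb R^d$ of key term vectors, a horizon $T$ and a budget $B\ge0$. Round $t\in[T]$ has three steps.

1. A *generator* presents a list $\mathcal A_t=(x_{t,1},\dots,x_{t,K})$ of arms. Repetitions are allowed.
2. The agent may hold conversations. In each, it selects $\tilde x\in\mathcal K$ and receives an answer with mean $\tilde x^\top\theta^*$. It may hold at most $B$ conversations in total.
3. The agent recommends $a_t\in[K]$ and receives a reward with mean $x_{t,a_t}^\top\theta^*$.

An *observation* is an answer or a reward. The regret is

$$
R(T)=\sum_{t=1}^T\Big(\max_{a\in[K]}x_{t,a}^\top\theta^*-x_{t,a_t}^\top\theta^*\Big).
$$

The generator may be randomized, and it is not restricted to a fixed catalog. It knows $\theta^*$, the agent's algorithm, and all past arm sets, questions and recommendations. It does not see the agent's random seed. We distinguish three regimes by the feedback that it sees. Here $n_{\rm h}$ and $n_{\rm v}$ bound the numbers of hidden and visible observations.

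| Regime | Rewards | Answers | $n_{\rm h}$ | $n_{\rm v}$ |
|---|---|---|---|---|
| Sealed | hidden | hidden | $T+B$ | $0$ |
| Standard | visible | hidden | $B$ | $T$ |
| Open | visible | visible | $0$ | $T+B$ |

The standard regime has the usual adaptive adversary of contextual bandits [2, 9], which reacts to the arms played and their rewards.

**Assumption 1.** The vector $\theta^*$, the arms and the key terms have Euclidean norm at most one.

**Assumption 2.** Given the selected arm or key term, its feedback is drawn independently of the past. The noise has mean zero and is 1-sub-Gaussian. Its law may depend on the selected vector.

**Assumption 3.** There are a distribution $\nu$ on $\mathcal K$ and a number $\kappa\in(0,1]$ such that $\mathbb E_{\nu}[\tilde x\tilde x^\top]\succeq(\kappa/d)I$.

Assumption 3 is needed only for regret upper bounds that improve with $B$. An orthonormal basis satisfies it with $\kappa=1$.

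It is also implied by the richness condition of [13], which says that every unit vector has absolute inner product at least $c_0$ with some key term. Indeed, let $A\succeq0$ have trace one. Applying that condition to its top eigenvector gives a key term with $\tilde x^\top A\tilde x\ge c_0^2/d$. The minimax theorem then gives Assumption 3 with $\kappa=c_0^2$.

We write $\|x\|_A=\sqrt{x^\top Ax}$ and $k=\min\{K,d\}$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $d,K,T,B$.

## 3 Algorithm Design

### 3.1 Intuition Overview

Hiding the feedback does not by itself protect a ridge estimator. Suppose that $\theta^*=0$ and that the estimator has independent coordinate errors of size $\sigma$. Greedy recommendations on the $d$ arm sets $\{e_i,-e_i\}$ reveal the signs of these errors. The generator can then present the normalized sign vector, on which the error has order $\sigma\sqrt d$.

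A second estimator, trained on separate data, can detect this error and trigger a repair. The generator then learns about the second estimator, but only through the repairs. Each repair has a description of about $\log(KT)$ bits, and it takes more information than that to cause one large error. The second estimator should therefore need fewer repairs than the first. A third estimator corrects the second, and so on. After logarithmically many levels, we reach an estimator that never influences the interaction.

One difficulty remains. When two levels disagree, the agent does not know which is wrong. Always trusting the higher level would make the error tolerance double at each step of the chain. We instead move both levels toward each other, in the ratio $2:1$. This decreases a weighted error potential whichever level is wrong, so every link can use the same tolerance.

### 3.2 ChainUCB Algorithm

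For a failure probability $\delta\in(0,1]$, set

$$
\Gamma=d\log\Big(1+\frac{T+B}{d}\Big),\qquad J=1+\lceil\log_2(1+\Gamma)\rceil,
$$

$$
\Lambda=\log\frac{24KTJ}{\delta},\qquad \gamma=\sqrt{2\Lambda},\qquad \alpha=3J\gamma .
$$

Level $j\in[J]$ keeps a matrix $M_j$ and a vector $b_j$. At all times,

$$
\theta_j=M_j^{-1}b_j,\qquad s(x)=\max_{j\in[J]}\|x\|_{M_j^{-1}}.
$$

To *store* an observation $(x,y)$ at level $j$ is to add $xx^\top$ to $M_j$ and $yx$ to $b_j$. For $j<J$, we say that *link $j$ is violated on $x$* if

$$
|x^\top(\theta_j-\theta_{j+1})|>3\gamma\,s(x).
$$

> **Algorithm 1: ChainUCB**
>
> Initialize $M_j=I$ and $b_j=0$ for all $j\in[J]$. For $t=1,\dots,T$:
>
> 1. Receive $\mathcal A_t$.
> 2. **Key term selection.** Hold $\lfloor Bt/T\rfloor-\lfloor B(t-1)/T\rfloor$ conversations, with key terms drawn independently from $\nu$. Store successive answers at levels $1,2,\dots,J,1,2,\dots$, continuing the cycle across rounds.
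> 3. **Repairs.** While some link is violated on some arm of $\mathcal A_t$:
>    - Take the smallest such link $j$, and then the smallest such index $a$.
>    - Let $\varsigma$ be the sign of $x_{t,a}^\top(\theta_j-\theta_{j+1})$, and let $u=\varsigma\,x_{t,a}/s(x_{t,a})$.
>    - Set $b_j\leftarrow b_j-2\gamma u$ and $b_{j+1}\leftarrow b_{j+1}+\gamma u$.
> 4. **Arm selection.** Recommend $a_t\in\arg\max_a\{x_{t,a}^\top\theta_1+\alpha\,s(x_{t,a})\}$.
> 5. If rewards are hidden, store the reward at a level $j$ that maximizes $\|x_{t,a_t}\|_{M_j^{-1}}$.

Ties are broken by the smallest index. The algorithm is intended for the sealed and standard regimes, where it stores only hidden observations.

With rank-one updates of the inverses, storing an observation takes $O(d^2)$ operations. The widths in a round take $O(JKd^2)$ operations, and a repair takes $O(d^2+JKd)$.

## 4 Theoretical Analysis

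All proofs are in the Appendix.

### 4.1 Regret Analysis of ChainUCB

In this subsection, Assumptions 1 and 2 hold and the regime is sealed or standard.

Let $m_j$ be the total number of repairs of link $j$, and put $m_J=0$. When a repair replaces $b_j$ by $b_j-v$, define its *gain at level $j$* to be

$$
v^\top(\theta_j-\theta^*)-\tfrac12\|v\|_{M_j^{-1}}^2, \tag{1}
$$

evaluated just before the repair. This equals the decrease of $\frac12\|\theta_j-\theta^*\|_{M_j}^2$, and it may be negative. Let $\Phi_j$ be the sum of all gains at level $j$.

The first lemma says that every repair makes weighted progress.

**Lemma 1.** *The repair loop always terminates, and*

$$
3\gamma^2\sum_{j=1}^{J-1}2^jm_j\ \le\ \sum_{j=1}^J2^j\Phi_j .
$$

The first level drives the recommendations, so the generator may learn everything about it. Its total gain is nevertheless limited by the dimension.

**Lemma 2.** *With probability at least $1-\delta/3$, we have $2\Phi_1\le\Gamma+2\Lambda$.*

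At every other level, the gain is limited by the description length of the adjacent repairs.

**Lemma 3.** *With probability at least $1-2\delta/3$, both of the following hold.*

1. *For every $2\le j\le J$, we have $\Phi_j\le(m_{j-1}+m_j)(\Lambda+\frac12)$.*
2. *If $m_{J-1}=0$, then at step 4 of every round $t$, every $x\in\mathcal A_t$ satisfies $|x^\top(\theta_J-\theta^*)|\le(1+\gamma)s(x)$.*

Together these lemmas force $m_{J-1}=0$. The accuracy of the last level then passes down the chain.

**Theorem 1 (Confidence intervals).** *With probability at least $1-\delta$, ChainUCB makes fewer than $(1+\Gamma)/2$ repairs in total, and at step 4 of every round $t$,*

$$
|x^\top(\theta_1-\theta^*)|\le\alpha\,s(x)\qquad\text{for all }x\in\mathcal A_t .
$$

**Theorem 2 (Regret of ChainUCB).** *Take $\delta=1/(T+B)$.*

1. *In the sealed and standard regimes, if Assumption 3 holds and $B\ge1$, then*
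$$
\mathbb E R(T)\le 32\,\alpha\,T\sqrt{\frac{dJ\log(edJ)}{\kappa B}}+2T\delta=\widetilde O\Big(T\sqrt{\frac d{\kappa B}}\Big).
$$
2. *In the sealed regime, for every $B\ge0$,*
$$
\mathbb E R(T)\le2\alpha\sqrt{2J\Gamma T}+2T\delta=\widetilde O(\sqrt{dT}).
$$

**Remark 1.** Theorem 1 does not rely on the particular choices in steps 2, 4 and 5. Its proof allows the timing of conversations, the key terms, the storage levels and the recommendations to be any functions of the arm sets, the visible feedback, the matrices $M_j$, the estimate $\theta_1$ and independent randomness. The chain can thus be combined with uncertainty-driven conversation rules of the kind used in [13, 17].

**Remark 2.** The feedback need not be perfectly hidden. Suppose the generator may also request $\ell$ arbitrary bits about the past hidden feedback. Every run then coincides with a run against one of $2^\ell$ generators in which these bits are fixed in advance. By a union bound, Theorem 1 remains valid if the algorithm uses $2^{-\ell}\delta$ in place of $\delta$.

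### 4.2 Lower Bound for Conversational Bandits

The next theorem covers all three regimes. The agent may choose its questions after seeing the arm set, and it may spend its budget at any time.

**Theorem 3 (Regret lower bound).** *There is a universal constant $c>0$ with the following property. Let $d,K\ge2$, $T\ge d^2$ and $B\ge0$, and let the noise be standard Gaussian. For each regime, every key term set in the unit ball and every policy, there are a vector $\theta^*$ and a generator satisfying Assumption 1 such that*

$$
\mathbb E R(T)\ \ge\ c\,T\sqrt{\frac{d}{\,n_{\rm h}+n_{\rm v}/\sqrt k\,}} .
$$

The construction builds on that of Jin [9], which hides one good arm by correlating it with the agent's posterior error. In the standard regime, the generator cannot compute the agent's posterior, because it does not see the answers. We let it use a posterior that ignores them, and we control the discrepancy by a change of measure.

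### 4.3 Discussion on Optimality

We use the following result of Jin [9] for standard Gaussian noise, visible rewards and $T\ge d\ge2$. There are non-conversational policies with expected regret

- $O\big((K\log(2KT+1))^{1/4}\sqrt{dT\log(1+T/d)}\big)$ when $2\le K\le d$, and
- $O\big((d\log K)^{1/4}\sqrt{dT}\log(2dT)\big)$ when $K\ge d$.

Both bounds are $\widetilde O(k^{1/4}\sqrt{dT})$.

**Corollary 1 (Minimax regret).** *Let $d,K\ge2$ and $T\ge d^2$. Let the noise be standard Gaussian, and let Assumption 3 hold with a constant $\kappa$. The minimax expected regret over preference vectors and generators is*

$$
\begin{cases}
\widetilde\Theta\big(T\sqrt{d/(T+B)}\big)&\text{in the sealed regime, for all }B,\\[2pt]
\widetilde\Theta\big(\min\{k^{1/4}\sqrt{dT},\ T\sqrt{d/B}\}\big)&\text{in the standard regime, for all }B,\\[2pt]
\widetilde\Theta\big(k^{1/4}\sqrt{dT}\big)&\text{in the open regime, for }B\le T.
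\end{cases}
$$

The lower bounds are Theorem 3. The upper bounds come from Theorem 2 in the sealed regime, and in the standard regime when $B\ge T/\sqrt k$. The other cases use Jin's policies.

In the standard regime, conversations start to help at a budget of about $T/\sqrt k$. Up to logarithms, $T$ conversations are necessary and sufficient for regret $\sqrt{dT}$. In the other two regimes, a budget of $T$ gives no polynomial improvement.

**Table 1.** Regret with $K=d$ arms, ignoring logarithmic factors.

| Algorithm or bound | Conversations | Generator | Regret |
|---|---|---|---|
| SupLinUCB [5, 12] | $0$ | oblivious | $\sqrt{dT}$ |
| LinUCB [1] | $0$ | standard | $d\sqrt T$ |
| Jin [9], optimal | $0$ | standard | $d^{3/4}\sqrt T$ |
| ConLinUCB [17] | $O(T)$ | open | $d\sqrt T$ |
| CLiME [13] | order $dT$ | open | $\sqrt{dT}$ |
| **ChainUCB (Theorem 2)** | $T$ | standard | $\sqrt{dT}$ |
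| **ChainUCB (Theorem 2)** | $0$ | sealed | $\sqrt{dT}$ |
| **Lower bound (Theorem 3)** | $T$ | open | $d^{3/4}\sqrt T$ |

## 5 Related Work

Zhang et al. [19] introduced conversational contextual bandits. Wang et al. [17] estimate a single preference vector from both kinds of feedback and select key terms for exploration. Liu et al. [13] add smoothed key terms and adaptively timed conversations. Yang et al. [18] and Zou et al. [20] treat generalized linear models with comparisons. These analyses use conversations to enlarge the design matrix while keeping a confidence radius of order $\sqrt d$. Our improvement comes from reducing the radius.

Auer [3], Chu et al. [5] and Li et al. [12] obtain a logarithmic radius by splitting the data into stages whose designs are independent of their own noise. That independence fails once the arm sets react to recommendations. For adaptive arm sets, Foster and Rakhlin [7] obtain $\widetilde O(\sqrt{dKT})$ regret.

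The closest work is Jin [9]. We take three ideas from it: repairing a ridge estimate along a presented arm, bounding the total progress of such repairs by a log-determinant, and planting a correlated arm in the lower bound. Jin's algorithms find the right repairs by running exponential weights over all repair sequences. In ChainUCB, hidden data select the repairs.

Vakili et al. [15] asked whether confidence intervals under adaptive designs can be as narrow as under fixed designs. Lattimore [10] gave a negative answer in continuous time, for designs that see the responses. Theorem 1 shows that a polylogarithmic radius is possible when the design depends on the responses only through the chain.

Our replay argument comes from adaptive data analysis. Dwork et al. [6] and Blum and Hardt [4] reuse a holdout set by bounding the description length of its influence. Updating a public hypothesis only when it is wrong also underlies private multiplicative weights [8]. We apply the description-length argument at every level of a chain, with two-sided repairs and a design that grows adaptively.

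## 6 Conclusion

We determined the minimax regret of conversational contextual bandits under the standard adaptive adversary, for every conversation budget and up to logarithmic factors. One conversation per round removes the polynomial price of adaptive arm sets, provided that the answers are kept from the process that generates those sets.

Our bounds do not determine the logarithmic factors, including the power of $\log K$. They also leave open the optimal rates for $T<d^2$, and for $B\gg T$ in the open regime. The constants are not tuned, and we have not evaluated ChainUCB empirically.

## A Appendix

Each level stores at most $T+B$ vectors of norm at most one. Hence $\operatorname{tr}M_j\le d+T+B$, and the AM–GM inequality gives $\log\det M_j\le\Gamma$ at all times. We also use $\Lambda>3$.

### A.1 Proof of Lemma 1

Consider a repair of link $j$. A violated link has $x_{t,a}\ne0$, so $u$ is well defined. It satisfies

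$$
u^\top(\theta_j-\theta_{j+1})>3\gamma,\qquad \|u\|_{M_j^{-1}}\le1,\qquad \|u\|_{M_{j+1}^{-1}}\le1 .
$$

Apply (1) with $v=2\gamma u$ at level $j$ and $v=-\gamma u$ at level $j+1$. Add the two gains with weights $2^j$ and $2^{j+1}$. The terms containing $\theta^*$ cancel, and the sum is

$$
2^j\Big(2\gamma\,u^\top(\theta_j-\theta_{j+1})-2\gamma^2\|u\|_{M_j^{-1}}^2-\gamma^2\|u\|_{M_{j+1}^{-1}}^2\Big)\ \ge\ 3\gamma^2\,2^j .
$$

The matrices do not change during step 3. Each repair therefore lowers the nonnegative quantity $\frac12\sum_i2^i\|\theta_i-\theta^*\|_{M_i}^2$ by at least $6\gamma^2$, so the loop terminates. Summing the displayed inequality over all repairs proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $V=\frac12\|\theta_1-\theta^*\|_{M_1}^2=\frac12\|b_1-M_1\theta^*\|_{M_1^{-1}}^2$. Initially $V\le\frac12$.

Suppose that level 1 stores $(x,\,x^\top\theta^*+\eta)$. Just before the update, put $g=x^\top(\theta_1-\theta^*)$ and $w=\|x\|_{M_1^{-1}}$. The update adds $\eta x$ to $b_1-M_1\theta^*$ and multiplies $\det M_1$ by $1+w^2$. By the Sherman–Morrison formula, it increases $V$ by

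$$
D=\frac12\Big(2g\eta+w^2\eta^2-\frac{(g+w^2\eta)^2}{1+w^2}\Big)=\frac12\Big(\eta^2-\frac{(\eta-g)^2}{1+w^2}\Big).
$$

A Gaussian integral gives

$$
\frac{e^D}{\sqrt{1+w^2}}=\mathbb E_{\xi\sim N(g,w^2)}\,e^{\xi\eta-\xi^2/2}.
$$

By Assumption 2, this has conditional expectation at most one given the past. Multiplying over all updates of level 1 yields

$$
\mathbb E\Big[e^{\sum D}\big/\sqrt{\det M_1}\Big]\le1
$$

for the final matrix $M_1$. By Markov's inequality, $\sum D\le\Gamma/2+\log(3/\delta)$ with probability at least $1-\delta/3$.

At the end of the run, $0\le V\le\frac12+\sum D-\Phi_1$. Hence

$$
2\Phi_1\le1+\Gamma+2\log(3/\delta)\le\Gamma+2\Lambda. \qquad∎
$$

### A.3 Proof of Lemma 3

Fix $j\in\{2,\dots,J\}$.

**Step 1: the gain as a function of the noise.** Let $Z$ be the matrix whose rows are $e_1^\top,\dots,e_d^\top$, followed by the vectors stored so far at level $j$. Then $M_j=Z^\top Z$. Let $y$ consist of $d$ zeros followed by the stored feedback, and put $\eta=y-Z\theta^*$. The first $d$ entries of $\eta$ form the vector $-\theta^*$. The remaining entries are the noise values.

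We maintain a vector $h$ such that $b_j=Z^\top(y-h)$. Initially $h=0$. When an observation is stored, append a zero to $h$. When a repair replaces $b_j$ by $b_j-v$, set

$$
h\leftarrow h+ZM_j^{-1}v. \tag{2}
$$

Since $\theta_j-\theta^*=M_j^{-1}Z^\top(\eta-h)$, the update (2) increases $h^\top\eta-\frac12\|h\|^2$ by

$$
v^\top M_j^{-1}Z^\top(\eta-h)-\tfrac12\|v\|_{M_j^{-1}}^2 .
$$

This is exactly the gain (1). Appending a zero changes nothing. So $\Phi_j=h^\top\eta-\frac12\|h\|^2$ at the end of the run.

The first $d$ coordinates contribute at most $\frac12\|\theta^*\|^2$. Writing $h'$ and $\eta'$ for the remaining coordinates, we get

$$
\Phi_j\le\tfrac12+h'^\top\eta'-\tfrac12\|h'\|^2. \tag{3}
$$

**Step 2: independent seeds.** Generate the $n$-th observation stored at level $i$ by applying the relevant quantile function to an independent uniform variable $U_{i,n}$. The storage level is determined before the feedback is drawn, so this representation gives the correct law. Visible rewards use a separate sequence of seeds.

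Let $\mathcal G_j$ be the $\sigma$-field generated by the seeds of the agent, the generator and the visible rewards, together with all $U_{i,n}$ for $i<j$. It is independent of the seeds of level $j$.

**Step 3: replay.** A *code* is a finite sequence of entries

$$
(t,a,\varsigma,e)\in[T]\times[K]\times\{-1,1\}\times\{j-1,j\}.
$$

The *true code* lists the repairs of links $j-1$ and $j$ in order, recording the round, arm, sign and link of each. Its length is $m_{j-1}+m_j$.

For a fixed code, define a *replay* of the interaction. It keeps all the matrices $M_i$, but only the vectors $b_1,\dots,b_{j-1}$. It runs the generator and Algorithm 1, with step 3 of round $t$ replaced by the following procedure.

- Repair links $1,\dots,j-2$ by the usual rule until none is violated.
- Go through the code entries with round $t$ and $e=j-1$, in order. For each, apply the prescribed update to $b_{j-1}$. Then repair links $1,\dots,j-2$ again until none is violated.

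Entries with $x_{t,a}=0$ are ignored. The loops terminate by the argument of Lemma 1.

The replay never needs a feedback value stored at a level $i\ge j$. The generator does not see these values. The widths and storage levels do not use them, and a recommendation uses only $\theta_1$ and the widths. The replay is therefore $\mathcal G_j$-measurable. So are its design at level $j$ and the vector $h$ obtained by applying (2) for every code entry, in that entry's round.

With the true code, the replay reproduces the real run. This follows by induction over the steps, using two facts. Algorithm 1 repairs a link $i\ge j-1$ only when none of the links $1,\dots,j-2$ is violated. Repairs of links $i\ge j$ do not alter $b_1,\dots,b_{j-1}$. In particular, the replay yields the real $Z$ and $h$.

**Step 4: union bound.** Fix a code of length $m\ge1$. Generate $\eta'$ from the seeds $U_{j,n}$ at the design of its replay. Given $\mathcal G_j$, the vector $h'$ is fixed and the entries of $\eta'$ are independent and 1-sub-Gaussian. Hence

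$$
\mathbb P\big(h'^\top\eta'-\tfrac12\|h'\|^2>m\Lambda\big)\le e^{-m\Lambda}.
$$

There are $(4KT)^m$ codes of length $m$, and $4KTe^{-\Lambda}=\delta/(6J)$. Summing over all $m\ge1$ and all $j$ gives a failure probability of at most $\delta/3$.

Outside this event, (3) applied to the true code gives

$$
\Phi_j\le\tfrac12+(m_{j-1}+m_j)\Lambda
$$

whenever that code is nonempty. If it is empty, then $\Phi_j=0$. This proves part 1.

**Step 5: the last level.** Take $j=J$ and the empty code. For an arm $x$ presented in this replay, the unrepaired ridge estimate of level $J$ has error $x^\top M_J^{-1}Z^\top\eta$.

The first $d$ coordinates contribute at most $|x^\top M_J^{-1}\theta^*|\le s(x)$ in absolute value. The other coordinates form a noise sum whose coefficient vector is $\mathcal G_J$-measurable and has norm at most $s(x)$. This sum exceeds $\gamma s(x)$ in absolute value with probability at most $2e^{-\gamma^2/2}=2e^{-\Lambda}$.

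A union bound over the $KT$ arms costs at most $\delta/3$. If $m_{J-1}=0$, the empty code is the true code, which proves part 2. ∎

### A.4 Proof of Theorem 1

Work on the events of Lemmas 2 and 3, which hold together with probability at least $1-\delta$. Let $W=\sum_{j<J}2^jm_j$. It is finite by Lemma 1, and

$$
\sum_{j=2}^J2^j(m_{j-1}+m_j)\le3W.
$$

Since $\gamma^2=2\Lambda$, the three lemmas give

$$
6\Lambda W\le\Gamma+2\Lambda+3\big(\Lambda+\tfrac12\big)W .
$$

Using $\Lambda>3$, we obtain

$$
W\le\frac{\Gamma+2\Lambda}{2.5\,\Lambda}<1+\Gamma\le2^{J-1}.
$$

Thus $m_{J-1}=0$, and the total number of repairs is at most $W/2<(1+\Gamma)/2$.

At step 4, no link is violated on any $x\in\mathcal A_t$. The triangle inequality and part 2 of Lemma 3 give

$$
|x^\top(\theta_1-\theta^*)|\le\big(3\gamma(J-1)+1+\gamma\big)s(x)\le\alpha\,s(x). \qquad∎
$$

### A.5 Proof of Theorem 2

Let $s_t=s(x_{t,a_t})$ at step 4 of round $t$, so that $s_t\le1$. On the event of Theorem 1, every $x\in\mathcal A_t$ satisfies

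$$
x^\top\theta^*\le x^\top\theta_1+\alpha s(x)\le x_{t,a_t}^\top\theta_1+\alpha s_t\le x_{t,a_t}^\top\theta^*+2\alpha s_t .
$$

The regret never exceeds $2T$. Therefore

$$
\mathbb ER(T)\le2\alpha\sum_{t=1}^T\mathbb Es_t+2T\delta. \tag{4}
$$

**Part 1.** Put $\ell=\log(edJ)$ and $q_t=\kappa Bt/(TJd)$. We claim that $\mathbb Es_t\le8\sqrt{\ell/q_t}$. For $q_t\le32\ell$, this follows from $s_t\le1$.

Suppose that $q_t>32\ell$. By step 4 of round $t$, each level holds at least $\lfloor Bt/(TJ)\rfloor\ge Bt/(2TJ)$ independent draws from $\nu$. Their expected Gram matrix is at least $(q_t/2)I$. By Fact 1 in A.7, all levels satisfy $M_j\succeq(q_t/4)I$, except with probability at most

$$
dJe^{-q_t/16}\le e^{-q_t/32}\le\sqrt{32/q_t}.
$$

Hence $\mathbb Es_t\le(2+\sqrt{32})/\sqrt{q_t}$, which proves the claim.

Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we get $\sum_t\mathbb Es_t\le16T\sqrt{dJ\ell/(\kappa B)}$. Substituting into (4) proves part 1.

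**Part 2.** Step 5 increases $\sum_j\log\det M_j$ by $\log(1+s_t^2)\ge s_t^2/2$. This sum starts at zero, never decreases and never exceeds $J\Gamma$. So $\sum_ts_t^2\le2J\Gamma$. The Cauchy–Schwarz inequality and (4) complete the proof. ∎

### A.6 Proof of Theorem 3

Let $n=T+B=n_{\rm h}+n_{\rm v}$. The proof uses a sufficiently small universal constant $\epsilon>0$ and a sufficiently large universal constant $k_0\ge16$. Arm lists are padded to length $K$ with repetitions, and copies of an arm are identified.

**The case $k<k_0$.** Here $n_{\rm h}+n_{\rm v}/\sqrt k\ge n/\sqrt{k_0}$, so a bound of order $T\sqrt{d/n}$ suffices. We use the usual hypercube argument.

Draw $\theta$ uniformly from $\{\pm\Delta\}^d$, where $\Delta^2=d/(4n)$. Then $\|\theta\|\le1$. For each $i\in[d]$, present $\{e_i,-e_i\}$ in $\lfloor T/d\rfloor$ rounds.

Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ negated. Every selected vector has norm at most one, so

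$$
\sum_i\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(i)}})\le2\Delta^2n=d/2 .
$$

By Pinsker's and Jensen's inequalities, the total variation distance between these pairs is at most $1/2$ on average. The wrong arm is therefore chosen with average probability at least $1/4$. Each error costs $2\Delta$, and at least $T/2$ rounds are used. The expected regret is at least $T\Delta/4$.

From now on, let $k\ge k_0$.

**Step 1: construction.** Set

$$
\rho^2=\frac{\sqrt k}{d},\qquad L=\Big\lfloor\frac1{2\rho^2}\Big\rfloor,\qquad \sigma^2=\frac{\epsilon d}{\sqrt k\,n_{\rm h}+n_{\rm v}},\qquad \Delta=k^{1/4}\sigma .
$$

Then $\rho^2\le1/4$ and $1/(4\rho^2)\le L\le T$. Moreover,

$$
n\sigma^2\le\epsilon d,\qquad n_{\rm h}\sigma^2\le\epsilon/\rho^2,\qquad d\sigma^2\le\epsilon. \tag{5}
$$

Since $\Delta^2=\epsilon d/(n_{\rm h}+n_{\rm v}/\sqrt k)$, it suffices to prove a lower bound of order $T\Delta$.

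Draw $\theta\sim N(0,\sigma^2I)$. Use $L$ phases of $\lfloor T/L\rfloor$ rounds each. Any remaining rounds have nonnegative regret and are ignored.

The generator maintains a Gaussian law $N(\mu,\Sigma)$, initially equal to the prior. Let $(\mu_p,\Sigma_p)$ be its parameters at the start of phase $p$, and put

$$
z_p=\Sigma_p^{-1/2}(\theta-\mu_p).
$$

The generator draws a uniform index $I_p\in[k]$ and independent vectors $\xi_{p,1},\dots,\xi_{p,k}\sim N(0,I_d)$. It sets

$$
g_{p,i}=\xi_{p,i}\quad(i\ne I_p),\qquad g_{p,I_p}=\rho z_p+\sqrt{1-\rho^2}\,\xi_{p,I_p}.
$$

Throughout the phase, it presents the arms $g_{p,i}/\|g_{p,i}\|$. Let $G_p$ be the matrix with columns $g_{p,i}$.

The planted vector $g_{p,I_p}$ is a linear Gaussian measurement of $\theta$. The generator applies the Gaussian Bayes update for this measurement and for each visible observation. In terms of $\Sigma^{-1}$ and $\beta=\Sigma^{-1}\mu$, the updates are as follows.

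- An observation $(x,y)$ adds $xx^\top$ to $\Sigma^{-1}$ and $yx$ to $\beta$.
- The planted vector adds $\frac{\rho^2}{1-\rho^2}\Sigma_p^{-1}$ to $\Sigma^{-1}$, and adds $\frac{\rho}{1-\rho^2}\Sigma_p^{-1/2}\big(g_{p,I_p}+\rho\Sigma_p^{-1/2}\mu_p\big)$ to $\beta$.

These updates use no hidden feedback, so the generator is admissible.

For the analysis, let $N(\bar\mu,\bar\Sigma)$ be obtained by making the same additions and also including the hidden observations. At all times in phase $p$,

$$
\bar\Sigma\preceq\Sigma\preceq\Sigma_p\preceq\sigma^2I .
$$

Since $(1-\rho^2)^L\ge1-L\rho^2\ge1/2$, we have

$$
\operatorname{tr}\Sigma_p^{-1}\le2(d/\sigma^2+n)\le4d/\sigma^2.
$$

Jensen's inequality for the convex function $u\mapsto u^{-1/2}$ then gives

$$
\operatorname{tr}\Sigma_p^{1/2}\ge\sigma d/2. \tag{6}
$$

**Step 2: a change of measure.** The *full history* consists of the agent's seed, all selected vectors and feedback so far, and all pairs $(G_p,I_p)$ drawn so far. Let $\mathbb P$ be the joint law of $\theta$ and the full history. Under $\mathbb P$, the conditional law of $\theta$ given the full history is $N(\bar\mu,\bar\Sigma)$.

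Define $\mathbb Q$ in the same way, except that each hidden observation at $x$ is drawn from $N(x^\top\bar\mu,1)$. Given the full history, this draw does not depend on $\theta$. So under $\mathbb Q$, the conditional law of $\theta$ is $N(\mu,\Sigma)$.

The chain rule and (5) give

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac12\,\mathbb E_{\mathbb P}\sum_{\text{hidden}}\big(x^\top(\theta-\bar\mu)\big)^2\le\frac{n_{\rm h}\sigma^2}2\le\min\{2\epsilon L,\ \epsilon d\}. \tag{7}
$$

**Step 3: the planted arm is rarely found.** Call a phase *short* if it contains at most $8n/L$ observations. At most $L/8$ phases are not short. Call phase $p$ *lucky* if it is short and arm $I_p$ is recommended in more than half of its rounds.

Work under $\mathbb Q$ and condition on the full history before phase $p$. Then $z_p\sim N(0,I)$. Hence $G_p$ has independent standard Gaussian entries and is independent of $I_p$. By Fact 2, its operator norm satisfies $\|G_p\|\le3\sqrt d$, except with probability at most $e^{-d/2}$. Condition on such a matrix $G_p$.

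Let $Q_i$ be the law of the observations in the phase given $I_p=i$, stopped after $\lfloor8n/L\rfloor$ observations. Given the preceding observations, the feedback at $x$ has law

- $N(x^\top\mu,\,1+\|x\|_\Sigma^2)$ if it is visible, and
- $N(x^\top\bar\mu,\,1)$ if it is hidden.

Neither the selected vector nor the variance depends on $i$. The mean depends on $i$ only through the additive term $w^\top g_{p,i}$, where

$$
w=\frac{\rho}{1-\rho^2}\,\Sigma_p^{-1/2}Sx
$$

and $S$ is the current $\Sigma$ or $\bar\Sigma$, respectively. Since $S\preceq\Sigma_p$, we have $S\Sigma_p^{-1}S\preceq S\preceq\sigma^2I$. Thus $\|w\|\le2\rho\sigma$, and

$$
\sum_i(w^\top g_{p,i})^2\le36\rho^2\sigma^2d.
$$

Let $Q_0$ be the law obtained by deleting this additive term from every mean. All variances are at least one, so the chain rule gives

$$
\frac1k\sum_{i=1}^k\mathrm{KL}(Q_0\|Q_i)\le\frac{8n}{L}\cdot\frac{18\rho^2\sigma^2d}{k}\le\frac{576\,\rho^4d\,n\sigma^2}{k}\le576\,\epsilon .
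$$

Let $E_i$ be the event that the phase is short and arm $i$ is recommended in more than half of its rounds. These events are disjoint and are determined by the stopped experiment. Pinsker's and Jensen's inequalities yield

$$
\frac1k\sum_iQ_i(E_i)\le\frac1k+\sqrt{288\epsilon}.
$$

Consequently, given any earlier history, phase $p$ is lucky with $\mathbb Q$-probability at most

$$
e^{-d/2}+\frac1k+\sqrt{288\epsilon}\le\frac1{32},
$$

for $\epsilon$ small and $k_0$ large.

Let $X$ be the number of lucky phases. Successive conditioning gives $\mathbb E_{\mathbb Q}e^X\le(1+(e-1)/32)^L\le e^{L/16}$. By Fact 3 and (7),

$$
\mathbb E_{\mathbb P}X\le2\epsilon L+L/16\le L/8. \tag{8}
$$

**Step 4: the planted arm is usually much better.** Let $F_p$ be the event that all of the following hold:

$$
\|\theta\|\le2\sigma\sqrt d,\qquad \|z_p\|\le2\sqrt d,\qquad \tfrac12\sqrt d\le\|g_{p,i}\|\le2\sqrt d\ \text{ for all }i,\qquad z_p^\top\theta\ge\sigma d/4 .
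$$

Under $\mathbb Q$, each of $\theta/\sigma$, $z_p$ and $g_{p,i}$ is standard Gaussian. By Fact 2, each norm condition fails with probability exponentially small in $d$. The first two norm conditions imply $\|\mu_p\|\le4\sigma\sqrt d$.

For the last condition, write

$$
z_p^\top\theta=z_p^\top\Sigma_p^{1/2}z_p+z_p^\top\mu_p,
$$

and condition on the history before the phase. By (6) and Fact 2, the first term is below $3\sigma d/8$ with probability at most $e^{-d/256}$. If $\|\mu_p\|\le4\sigma\sqrt d$, the second term is below $-\sigma d/8$ with probability at most $e^{-d/2048}$.

Since $d\ge k\ge k_0$, a union bound gives $\mathbb Q(F_p^c)\le e^{-c_1d}$. Here $c_1>0$ is a universal constant that does not depend on $\epsilon$. Fact 3 and (7) now give

$$
\mathbb P(F_p^c)\le\frac{\epsilon d+\log2}{c_1d}\le\frac1{16}.
$$

In the real experiment, the vectors $\xi_{p,i}$ are independent of $\theta$. So $\max_i|\xi_{p,i}^\top\theta|\le2\|\theta\|\sqrt{\log k}$, except with probability at most $2/k\le1/16$. Call phase $p$ *separated* if this inequality and $F_p$ both hold. Each phase is separated with probability at least $7/8$.

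In a separated phase, the planted arm has mean

$$
\frac{g_{p,I_p}^\top\theta}{\|g_{p,I_p}\|}\ge\frac{\rho\sigma d/4-4\sigma\sqrt{d\log k}}{2\sqrt d}=\frac\Delta8-2\sigma\sqrt{\log k}.
$$

Every other arm has mean at most $8\sigma\sqrt{\log k}$. As $\Delta=k^{1/4}\sigma$ and $k\ge k_0$, the gap is at least $\Delta/20$. A separated phase also has $\|\theta\|\le2\sqrt\epsilon\le1$, by (5).

**Step 5: conclusion.** By Steps 3 and 4, the expected number of phases that are short, separated and not lucky is at least $5L/8$. In each such phase, the agent misses the planted arm in at least half of the rounds. Therefore

$$
\mathbb E\big[R(T)\,\mathbf 1\{\|\theta\|\le1\}\big]\ \ge\ \frac{5L}{8}\cdot\frac12\Big\lfloor\frac TL\Big\rfloor\cdot\frac\Delta{20}\ \ge\ \frac{T\Delta}{128}.
$$

Some $\theta^*$ in the unit ball thus has expected regret at least $T\Delta/128$ against this generator. ∎

### A.7 Technical Inequalities

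**Fact 1** (Matrix Chernoff bound [14]). Let $x_1,\dots,x_n$ be independent random vectors in the unit ball of $\mathbb R^d$, with $\sum_i\mathbb E\,x_ix_i^\top\succeq\lambda I$. Then

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_ix_ix_i^\top\Big)\le\lambda/2\Big)\le d\,e^{-\lambda/8}.
$$

**Fact 2** (Gaussian concentration [11, Lemma 1], [16, Corollary 5.35]). For $z\sim N(0,I_d)$, $A\succeq0$ and $u>0$,

$$
\mathbb P\big(z^\top Az<\operatorname{tr}A-2\|A\|_F\sqrt u\big)\le e^{-u},
$$

$$
\mathbb P\big(z^\top Az>\operatorname{tr}A+2\|A\|_F\sqrt u+2\|A\|u\big)\le e^{-u}.
$$

A $d\times k$ matrix $G$ with independent standard Gaussian entries satisfies $\mathbb P(\|G\|>\sqrt d+\sqrt k+u)\le e^{-u^2/2}$.

**Fact 3** (Donsker–Varadhan inequality). For every bounded random variable $X$,

$$
\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^X .
$$

In particular, if $\mathbb Q(E)\le e^{-u}$ with $u>0$, then taking $X=u\mathbf 1_E$ gives $\mathbb P(E)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2)/u$.
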